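# A Model Compression Approach for Decentralized Spectral Decomposition of Graphs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decentralized algorithm after which every node of an $N$-node weighted graph knows all eigenvalues of the graph Laplacian and its own component of every eigenvector, with backward error $\varepsilon$. Neighbors exchange $O(\log N)$ bits per round, and the algorithm takes $N\log(1/\varepsilon)\,\mathrm{polylog}(N)$ rounds. It applies to every connected graph, needs no spectral gap, and is optimal up to the polylogarithmic factor. At the accuracy needed to tell the eigenvalues apart, earlier bounds were quadratic in $N$. Wave propagation followed by a local dynamic mode decomposition (DMD) takes a linear number of steps in exact arithmetic, but we show that it needs $\Omega(N\log N)$ bits per snapshot even to bisect a line graph. Our algorithm works for any symmetric matrix supported on the network. It also gives near-linear bounds for spectral clustering, singular values and general linear systems.

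## I. Introduction

The eigenvalues and eigenvectors of the Laplacian of a network describe its clusters, its diffusion rates and its modes of oscillation. Spectral clustering, for example, assigns each node to a group according to its components in the lowest eigenvectors [1]. In a sensor or multi-agent network, each node knows only its own edges, and these components must be computed by communication between neighbors.

Sahai, Speranzon and Banaszuk [2] proposed to run a wave equation on the graph and let each node analyze its own time series. Zhu, Klus and Sahai [3] replaced the Fourier transform in this method by DMD. They showed that $4N$ snapshots determine the eigenvalues of all modes visible at a node, together with the node's scaled eigenvector components (see also [4]). This suggests that a network can diagonalize itself in linear time, although its description may contain $N^2$ numbers. However, the result assumes that exact real numbers can be transmitted.

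Much less is known when links have finite bandwidth, as in the standard CONGEST model [5]. Decentralized orthogonal iteration [6] and the power method of Maus and de Vos [7] compute a few extreme eigenpairs or eigenvalues, in a time governed by the mixing time or by a power of $1/\varepsilon$. Fast linear solvers are available for Laplacians [8]. For the whole spectrum with multiplicities, one can collect a spectral sparsifier at one node in about $N/\varepsilon^2$ rounds [7], [9], or collect the graph in about $|E|$ rounds. Telling apart $N$ eigenvalues in $[0,2]$ requires $\varepsilon=O(1/N)$, so neither method is subquadratic on dense graphs. As noted in [7], it is unclear whether the Lanczos method can be used in this model, because of its instability.

In this work, we prove that the complete spectral decomposition can be computed in $N\log(1/\varepsilon)\,\mathrm{polylog}(N)$ rounds (Theorem 1), and that this is optimal up to the last factor. The starting point is a multi-port version of the observation behind [3]. A subnetwork with $n$ nodes and $b$ outgoing edges is described, as seen from outside, by $O(nb)$ numbers, and these fit through the $b$ edges in $O(n)$ steps. We compute such descriptions by orthogonal transformations and merge them along a tree of bottlenecks. Hierarchical elimination is classical in numerical linear algebra [10], [11]. The new points are to match it to the bandwidth of an arbitrary unknown network, and to return all $N^2$ eigenvector components within the same time.

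Section II develops the algorithm and proves the main theorem. Section III gives applications. Section IV compares the algorithm with wave equation clustering and proves the lower bound, and Section V concludes.

## II. Decentralized approach

### A. Spectral decomposition in a network

Let $\mathcal G=(V,E)$ be a connected simple graph with $V=\{1,\dots,N\}$ and $N\ge2$. In each round, every node may send $O(\log N)$ bits along each of its edges. Nodes know $N$, their own labels and their neighbors' labels, and they have private random bits. By pipelining along a spanning tree, $q$ short messages can be made known to all nodes, or $q$ short sums computed, in $O(q+N)$ rounds [5].

A matrix $A$ is *supported on* $\mathcal G$ if $A_{uv}=0$ whenever $u\neq v$ and $uv\notin E$. Node $u$ knows row $u$. The main example is $A=-D^{-1/2}WD^{-1/2}$, where $W$ holds the edge weights and $D$ the weighted degrees. Then $\|A\|\le1$, and the normalized Laplacian is
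$$L=I-D^{-1}W=D^{-1/2}(I+A)D^{1/2}.$$

In an *$\varepsilon$-decomposition* of a symmetric matrix $A$, all nodes output the same diagonal matrix $\tilde\Lambda$, and node $u$ outputs row $u$ of a matrix $\tilde U$. We require an orthogonal $U$ and a diagonal $\Lambda$ with nondecreasing entries such that
$$\|A-U\Lambda U^T\|\le\varepsilon,\qquad \|\tilde\Lambda-\Lambda\|\le\varepsilon,\qquad \|\tilde U-U\|\le\varepsilon .$$

Unmarked norms are Euclidean or spectral, and $\tilde O$ hides powers of $\log N$. "With high probability" means with probability $1-O(N^{-a})$ for any fixed $a$. The set of edges with exactly one end in $S$ is $\partial S$. A *word* is a fixed-point number with $\beta$ bits on each side of the binary point, where $\beta\ge\log_2 (N+1)$ will be chosen later.

### B. Tree based routing

We first show that the network can be used as if it were a tree. We rely on two known results.

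*Sparsification* [9]. For any $F\subseteq E$, in $\mathrm{polylog}(N)$ rounds and with high probability, the nodes can find a reweighted subgraph of $(V,F)$ with $\tilde O(N)$ edges that preserves every cut within a factor $1\pm\frac12$. Doubling the weights and rounding up gives integer weights $w$ with
$$|F\cap\partial S|\le w(\partial S)\le4|F\cap\partial S|\quad\text{for all }S\subseteq V. \tag{1}$$

*Räcke's decomposition* [12], [13]. For a connected graph $H$ on $V$ with capacities $w$, one can compute in polynomial time a tree $\mathcal T$ of nested subsets of $V$, of height $h=O(\log N)$. Its root is $V$, its leaves are the singletons, and the children of a set partition it. If the demand separated by each $S\in\mathcal T$ is at most $w(\partial S)$, then all demands can be routed fractionally in $H$ with load $O(\log^4N)\,w(e)$ on each edge $e$.

An edge of a sparsifier may have a large weight, while the real link has unit bandwidth. We will spread its traffic over random walks. Let $F\subseteq E$ be nonempty, and ignore nodes that meet no edge of $F$. Let $d(u)$ be the degree of $u$ in $F$, and let $d'(u)$ be the power of two in $[2d(u),4d(u))$.

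The *walk of $F$* moves from $u$ along each incident edge of $F$ with probability $1/d'(u)$, and otherwise stays at $u$. Its transition matrix $\Pi$ is reversible with respect to $d'$. Put $p_u^s=\Pi^s(u,\cdot)$, and call $uv\in F$ *$s$-good* if
$$\sum_y\min\{p_u^s(y),p_v^s(y)\}\ge\tfrac12 .$$
The next lemma uses a standard entropy increment argument, as in [14].

**Lemma 1.** *For some $s<s_0:=\lceil128\ln N\rceil$, at least half of the edges of $F$ are $s$-good.*

*Proof.* Let $\pi=d'/\sum_ud'(u)$, and let $\mathcal E_s\in[0,\ln N]$ be the $\pi$-average of the entropy of $p_u^s$. Since $p_u^{s+1}=\sum_v\Pi(u,v)p_v^s$ and $\pi$ is stationary,
$$\mathcal E_{s+1}-\mathcal E_s=\sum_{u,v}\pi(u)\Pi(u,v)\,\mathrm{KL}(p_v^s\,\|\,p_u^{s+1}).$$
For some $s<s_0$ this is at most $1/128$. The inequalities of Pinsker and Jensen then give
$$\sum_{u,v}\pi(u)\Pi(u,v)\,\|p_v^s-p_u^{s+1}\|_1\le\tfrac18 .$$
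Each of the $2|F|$ oriented edges has weight at least $1/(8|F|)$ in this sum, and the term $v=u$ has weight at least $d(u)/(8|F|)$. By the triangle inequality, the sum is at least a quarter of the mean of $\|p_u^s-p_v^s\|_1$ over $uv\in F$. This mean is therefore at most $\frac12$. So at least half of the edges satisfy $\|p_u^s-p_v^s\|_1\le1$, which is equivalent to being $s$-good. ∎

Suppose that a tree $\mathcal T$ and capacities $c(S)$ are given. An *exchange* is a collection of messages, whose senders, receivers and lengths are known to all nodes, such that for every $S\in\mathcal T$ only $O(Nc(S))$ words enter or leave $S$.

**Lemma 2.** *With high probability, in $\tilde O(N)$ rounds all nodes learn a tree $\mathcal T$ of height $h=O(\log N)$ and integers $c(S)$ with $|\partial S|\le c(S)\le4|\partial S|$ for $S\ne V$. After this, any exchange can be completed in $\tilde O(N\beta)$ rounds with high probability.*

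*Proof.* Start with $F=E$. The probabilities $p_u^s(y)$ for $s\le s_0$ are dyadic numbers of $O(\log^2N)$ bits. Using $p_u^{s+1}=\sum_v\Pi(u,v)p_v^s$, each node learns these vectors exactly, for itself and its neighbors, in $\tilde O(N)$ rounds. The nodes count the good edges and choose $s$ as in Lemma 1. They sparsify the set of $s$-good edges, remove that set from $F$, and repeat. After $O(\log N)$ stages $F$ is empty.

The union $H$ of the sparsifiers has $\tilde O(N)$ edges and is sent to all nodes. One node computes and announces Räcke's tree for $H$, and we put $c(S)=w(\partial S)$. The bounds on $c(S)$ follow from (1).

Now consider an exchange, and create one packet for each word. There are $N^{O(1)}$ packets. All nodes compute the same fractional routing in $H$, with load at most $Kw(e)$ on each edge, where $K=\Theta(N\log^4N)$, and decompose it into simple paths. Each packet independently chooses a path with probability proportional to its flow. By the Chernoff bound, each edge $e$ of $H$ is crossed $O(Kw(e))$ times.

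A crossing of $uv$ from $u$ to $v$ is simulated with the walk and the value of $s$ from the stage that produced this edge. (Routing by random walks is also used in [15].) Node $u$ draws a node $y$ with probability proportional to $\min\{p_u^s(y),p_v^s(y)\}$. The packet follows the walk from $u$ conditioned to be at $y$ after $s$ steps, and then the walk from $y$ conditioned to be at $v$ after $s$ steps. These moves are local: with $i$ steps left and target $y$, node $x$ forwards to $x'$ with probability $\Pi(x,x')p_{x'}^{i-1}(y)/p_x^i(y)$. Headers have $O(\log N)$ bits.

Since $uv$ is good, the law of the first leg is at most twice the law of the unconditioned walk from $u$. By reversibility, the reversed second leg is dominated in the same way by the walk from $v$. By (1), the number of crossings of one stage that begin or end at $u$ is $O(Kd'(u))$. If $d'(u)$ walks start from every $u$, stationarity shows that each oriented edge is used once per step in expectation.

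Hence each edge of $\mathcal G$ has expected load $O(Ks_0\log N)$ over all stages. Given the paths in $H$, the crossings are independent and each contributes at most $2s_0$. With high probability, all loads are therefore at most some $C=\tilde O(N)$. All routes have length at most $2s_0N$.

Finally, we use random delays [16]. Each packet waits a uniformly random number of phases in $\{1,\dots,C\}$ and then takes one step per phase. The number of packets on a given edge in a given phase is a sum of independent indicators with mean at most one, so it is $O(\log N)$ with high probability. Phases of $O(\log N)$ rounds thus deliver all packets in $\tilde O(N)$ rounds. Repeating this schedule once for each bit delivers the words. ∎

From now on, $\mathcal T$ and $c$ are fixed, and we set $c(V)=1$.

### C. Compressed models of subnetworks

Let $B$ be a symmetric matrix supported on $\mathcal G$ with $\|B\|\le2$, and let $g\in[-1,1]^N$. Assume that their entries are words, and that node $u$ knows row $u$ of $B$ and $g_u$.

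A *port* of $S$ is a node of $S$ with a neighbor outside $S$. A *model of $S$ with error $\delta$* consists of a symmetric matrix $M$ and a vector $f$, both indexed by $S$, and the list of edges in $\partial S$ with their entries of $B$. We require that
$$\|M-Q^TB_{SS}Q\|\le\delta,\qquad\|f-Q^Tg_S\|\le\delta$$
for some orthogonal $Q$ that fixes the coordinate vector $e_u$ of every port $u$. The matrix $Q$ is never transmitted.

Models of disjoint sets can be *glued*: place their matrices on the block diagonal, insert the entries of $B$ between the sets, and concatenate the vectors. The direct sum of the matrices $Q$ fixes both ends of every inserted edge. The result is therefore a model of the union, with error at most $\sqrt N\delta$.

**Lemma 3.** *A model of $S\in\mathcal T$ can be converted locally into one with $O(|S|c(S))$ words, at an additional error of $2^{-\beta}N^{O(1)}$.*

*Proof.* Let $b\le c(S)$ be the number of ports, or $b=1$ if $S=V$, and list the ports first. For $i=1,2,\dots$, conjugate $M$ by a Householder reflection on the coordinates $i+b,i+b+1,\dots$ that annihilates column $i$ below position $i+b$. Apply the same reflection to $f$. These reflections fix the ports and preserve the earlier zeros, so the final matrix has at most $(2b+1)|S|$ nonzero entries. The error bound is the backward stability of Householder transformations [17]. ∎

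We now decide where to compress, working upward in $\mathcal T$. Every singleton $\{u\}$ is a *bottleneck*, with *leader* $u$. The *parts* of a larger set $S\in\mathcal T$ are the maximal bottlenecks properly contained in $S$, and they partition $S$. The set $S$ is a bottleneck if some part $P$ has $c(P)\ge c(S)$. Its leader $\ell(S)$ is then the leader of a part of largest capacity. In particular, $V$ is a bottleneck.

If $P$ is a part of a bottleneck $S$ and $R\in\mathcal T$, then
$$\ell(P)\in R\subsetneq S\quad\Longrightarrow\quad c(R)\ge c(P). \tag{2}$$
Indeed, if $R\supsetneq P$, then $R$ is not a bottleneck and $P$ is one of its parts. If $R\subsetneq P$, then $\ell(P)=\ell(P')$ for a part $P'$ of $P$ with $c(P')\ge c(P)$, and (2) follows by induction.

**Lemma 4.** *After $h$ exchanges, the leader of every bottleneck $S$ holds models of $S$ and of each of its parts. They have the sizes given in Lemma 3 and error $\delta=2^{-\beta}N^{O(h)}$.*

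*Proof.* Singletons know their own models. Treat the other bottlenecks in order of decreasing depth. The leaders of the parts of $S$ send their models to $\ell(S)$, which glues them and applies Lemma 3. Messages are padded to lengths that depend only on $\mathcal T$ and $c$.

Only sets $R\subsetneq S$ are entered or left by these messages. If the model of $P$ leaves $R$, then $c(P)\le c(R)$ by (2). If it enters $R$, then $R$ contains the leader of a part of largest capacity, and again $c(P)\le c(R)$. The traffic of $R$ is thus $O(\sum_P|P|c(R))=O(Nc(R))$. Bottlenecks of equal depth are disjoint, so one exchange serves all of them. ∎

### D. Distributed back substitution

The leader of $V$ can now compute the eigenvalues, but it cannot simply send out the eigenvectors. Consider a clique joined by $\sqrt N$ edges to a bounded degree expander, each with $N/2$ nodes. The expander needs $\Theta(N^2)$ numbers. In the available time, only $\tilde O(N^{3/2})$ numbers can leave the clique, and no expander node can even receive the clique's model. The nodes must share the work, and we divide it among them by frequency.

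Let $z_1,\dots,z_N$ be complex numbers known to all nodes, with words as their real and imaginary parts and with $\operatorname{Im}z_j=\eta\in(0,1)$. Put
$$x^{(j)}=(B-z_j)^{-1}g .$$
The *trace* of $S$ is the list of values of $x^{(1)},\dots,x^{(N)}$ at both ends of all edges of $\partial S$. We pass traces from a bottleneck to its parts, in decreasing order of capacity. The next lemma assumes exact models and exact arithmetic. Lemma 6 removes this assumption.

**Lemma 5.** *Let $S$ be a bottleneck with $|S|>1$, and let $k\ge1$. Suppose that $\ell(S)$ knows the trace of $S$, and that the leader of each part $P$ with $c(P)\ge2k$ knows the trace of $P$. Then the leader of each part with $k\le c(P)<2k$ can learn its trace. This takes $O(\log N)$ exchanges among nodes of $S$ and the announcement of $O(|S|)$ integers to all nodes.*

*Proof.* Assume that such a part exists. Call a part, and its leader, *active* if $c(P)\ge k$. Then $\ell(S)$ is active. By (2), every $R'\subsetneq S$ in $\mathcal T$ that contains an active leader has $c(R')\ge k$. Let $Y$ be the union of the parts with $c(P)<2k$. Order the nodes so that every set of $\mathcal T$ is an interval.

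*Step 1: Sharing the models.* The models of the parts in $Y$ have $O(Nk)$ words in total, and $\ell(S)$ holds them. It sends them to the first active leader. The list of active leaders is then halved repeatedly, and the first member of each block sends the models to the first member of the block's second half. In each of these $O(\log N)$ steps, an interval is entered or left by at most two messages. Each step is therefore an exchange.

Let $R\subseteq S$ be a set of $\mathcal T$ that is a union of parts. Write $\partial_YR$ for the set of edges of $\partial R$ with an end in $Y$, and put $m(R)=|\partial_YR|\le c(R)$. Each such edge lies on the boundary of a part in $Y$, so it is now known to all active leaders. There are at most $2Nk$ of these edges in all. Hence
$$\sum_im(R_i)\le4Nk\quad\text{for disjoint }R_1,R_2,\dots \tag{3}$$
Node $\ell(S)$ announces the numbers $m(R)$, which determine all message lengths below.

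*Step 2: Dividing the frequencies.* We work upward from the parts. A part is *saturated* if it is active. The *pieces* $R_1,R_2,\dots$ of a larger set $R\subseteq S$ of $\mathcal T$ are its maximal saturated proper subsets. The set $R$ is saturated if
$$C_R:=\sum_ic(R_i)\ge c(R).$$
The set $S$ itself is saturated, because by (2) the piece containing $\ell(S)$ has capacity at least $c(S)$.

To each saturated $R$ we attach a probability measure $\mu_R$ on its active leaders. For a part, it is the point mass at the leader. Otherwise, $\mu_R=\sum_ic(R_i)\mu_{R_i}/C_R$. We claim that for $R'\in\mathcal T$,
$$c(R)\,\mu_R(R')\le c(R')\quad\text{if }R'\subseteq R, \tag{4}$$
and, when $R$ is not a part,
$$C_R\,\mu_R(R')=\sum_ic(R_i)\,\mu_{R_i}(R')\le c(R')\quad\text{if }R'\subsetneq R. \tag{5}$$

For a part, (4) follows from (2). Suppose that (4) holds for the pieces of $R$. If $R'$ lies in a piece, then (5) is (4) for that piece. If $R'$ meets no piece, the sum is zero. In the remaining case, $R'$ properly contains every piece that it meets. It is then not saturated, and the sum equals $C_{R'}<c(R')$. This proves (5), and (4) for $R$ follows from $c(R)\le C_R$.

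Define the *agent* $a_j(R)$ as the first node at which the cumulative mass of $\mu_R$ reaches $j/N$. Since $R'$ is an interval,
$$\#\{j:a_j(R)\in R'\}\le N\mu_R(R')+1. \tag{6}$$

*Step 3: The computation.* Fix $j$ and write $z=z_j$ and $x=x^{(j)}$. For saturated $R$, let $G_R$ be the inverse of the principal submatrix of $B-z$ on $R\cap Y$, extended by zeros. It exists and satisfies $\|G_R\|\le1/\eta$.

If $u$ and $v$ are ports of parts in $R\cap Y$, and $P$ is such a part, then every active leader can compute
$$e_u^TG_Re_v\qquad\text{and}\qquad e_u^TG_R\,g_P . \tag{7}$$
It glues the models of these parts and evaluates the same expressions in the glued model. The unknown change of basis is block diagonal and fixes the ports, so it cancels.

Let $y^R$ be the vector that vanishes outside $R$, equals $x$ on $R\setminus Y$, and satisfies $((B-z)y^R)_u=g_u$ for $u\in R\cap Y$. Suppose that $R$ has pieces $R_i$, and put $y=\sum_iy^{R_i}$. Every active part in $R$ lies in a piece. So $R^\circ=R\setminus\bigcup_iR_i$ is a union of parts in $Y$, and $y^R-y$ is supported on $R\cap Y$. On $R\cap Y$, the residual $\rho=g-(B-z)y$ is
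$$\rho_u=g_u\mathbf 1[u\in R^\circ]-\sum_{i:\,u\notin R_i}\ \sum_{v\in R_i}B_{uv}\,y^{R_i}_v .$$
Consequently,
$$y^R=y+G_R\,\rho,\qquad x_v=y^R_v-(G_RB\,x_{V\setminus R})_v\quad(v\in R), \tag{8}$$
where restricted vectors are extended by zeros. The double sum in $\rho$ involves only edges of the sets $\partial_YR_i$, and the last term in (8) involves only edges of $\partial_YR$.

In an upward sweep, $a_j(R)$ computes $y^R$ at the inner ends of the edges of $\partial_YR$. It sends these values to the agent of the set of which $R$ is a piece. For a part in $Y$, they are given by (7). For a part outside $Y$, they belong to its trace. For a larger $R$, they follow from (7), (8) and the messages of the pieces. Here we use that an edge of $\partial_YR$ whose inner end is in $R_i$ belongs to $\partial_YR_i$.

In a downward sweep, $a_j(R)$ receives $x$ at both ends of the edges of $\partial_YR$. For $R=S$, these values come from $\ell(S)$. The agent then finds $x$ at each end $v$ of each edge of $\partial_YR_i$, and sends the values to $a_j(R_i)$. If $v\notin R$, the edge is in $\partial_YR$ and $x_v$ has been received. If $v\in R$, then $y_v$ is zero or was received in the upward sweep, and (7) and (8) give $x_v$.

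A part $P$ with $k\le c(P)<2k$ has $\partial_YP=\partial P$ and $a_j(P)=\ell(P)$ for all $j$. Its leader therefore receives the whole trace.

*Step 4: The traffic.* Each message between $a_j(R)$ and $a_j(R_i)$ has $O(m(R_i))$ words. It can only enter or leave a set $R'\subsetneq R$ that contains an active leader. By (6), the traffic of such a set, summed over $i$ and $j$, is at most a constant times
$$\sum_im(R_i)\bigl(N\mu_R(R')+N\mu_{R_i}(R')+2\bigr)\le2Nc(R')+8Nk\le10Nc(R').$$
The first inequality uses (5) and (3).

It remains to count the messages from $\ell(S)$ to the agents of $S$. If $\ell(S)\in R'$, they contribute $O(Nc(S))=O(Nc(R'))$ words. Otherwise they contribute $O(m(S)(N\mu_S(R')+1))$ words, which is $O(Nc(R'))$ by (4) and (3). Saturated sets of equal depth are disjoint, so each sweep consists of $O(h)$ exchanges. ∎

**Lemma 6.** *There is a constant $C_0$ such that, if $\beta\ge C_0\log^3N\,\log(N/\eta)$, every node $u$ can learn $x_u^{(1)},\dots,x_u^{(N)}$ to within $\eta/(2N)$ in $\tilde O(N\beta)$ rounds, with high probability.*

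*Proof.* The trace of $V$ is empty. Treat the bottlenecks in order of increasing depth, those of equal depth in parallel. At each depth, apply Lemma 5 with $k$ running down through the $O(\log N)$ powers of two that do not exceed the largest capacity. This takes $O(\log^3N)$ exchanges and $\tilde O(N)$ rounds of announcements. At the end, each node $u$ knows the trace of $\{u\}$, which includes its own values.

Now use the models of Lemma 4 and round all computed values to words. The communication pattern does not change. The glued matrices are symmetric, so their resolvents have norm at most $1/\eta$. By the resolvent identity, the quantities (7) are known with error $O(N\delta/\eta^2)$. The exact vectors satisfy $\|x\|\le\sqrt N/\eta$ and $\|y^R\|\le4\sqrt N/\eta^2$.

By (8), each computed value is an affine function of $N^{O(1)}$ received values, with coefficients of size $(N/\eta)^{O(1)}$. If all earlier values have error at most $e\le1$, the new value has error at most $(N/\eta)^{O(1)}(e+\delta+2^{-\beta})$. Chains of dependence have length $O(\log^3N)$. All errors are therefore at most $2^{-\beta}(N/\eta)^{O(\log^3N)}$, which is small enough when $C_0$ is large. ∎

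### E. Eigenvalues and local eigenvector components

We obtain the eigenvectors from one step of inverse iteration. As in [18], a small random perturbation first separates the eigenvalues. Ours must be supported on the graph, so we take it to be diagonal and use the following result.

*Minami's estimate* [19], in the form of [20, Corollary 2.4]. Let $A$ be symmetric, and let $\Delta$ be diagonal with independent entries whose densities are at most $\varrho$. Then $A+\Delta$ has two or more eigenvalues in a given interval $J$, counted with multiplicity, with probability at most $(\varrho|J|N)^2/2$.

**Theorem 1.** *Let $A$ be a symmetric matrix supported on a connected $N$-node graph, with $\|A\|\le1$, and let $0<\varepsilon\le\frac12$. With high probability, the nodes can compute an $\varepsilon$-decomposition of $A$ in*
$$\tilde O\bigl(N\log(1/\varepsilon)\bigr)$$
*rounds, with messages of $O(\log N)$ bits. The local computations take time polynomial in $N$ and $\log(1/\varepsilon)$.*

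*Proof.* Put $q=N^{-a}$, $\gamma=q\varepsilon^2/N^2$ and $\theta=qN^{-3/2}$. Let $\eta$ be the largest power of two not exceeding $\varepsilon\gamma\theta/(4N)$. Let $\beta$ be a sufficiently large multiple of $\log^3N\,\log(N/\eta)$.

Node $u$ independently draws $\Delta_{uu}$ uniformly from $[-\varepsilon,\varepsilon]$ and $g^0_u$ uniformly from $[-1,1]$. Only their leading bits are used. Write $A+\Delta=U\Lambda U^T$, with ordered eigenvalues $\xi_j$ and eigenvectors $v^{(j)}$. Choose the signs so that $\alpha_j=\langle g^0,v^{(j)}\rangle\ge0$.

Any two points of $[-2,2]$ within distance $\gamma$ lie together in one of at most $5/\gamma$ fixed intervals of length $2\gamma$. By Minami's estimate, all gaps between the $\xi_j$ exceed $\gamma$, except with probability $\frac52q$. Each $v^{(j)}$ has a coordinate of modulus at least $N^{-1/2}$. Conditioning on $\Delta$ and the other coordinates of $g^0$ gives $\Pr(\alpha_j<\theta)\le\theta\sqrt N$. Thus all $\alpha_j\ge\theta$, except with probability $q$. Assume that both events hold.

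Let $B$ be a symmetric rounding of $A+\Delta$ to words, and let $g$ be a rounding of $g^0$. By Lemmas 2 and 4, $\ell(V)$ obtains a pair $(M,f)$ within $\delta'=2^{-\beta}N^{O(h)}$ of an orthogonal transform of $(A+\Delta,g^0)$. It computes the eigenvalues $\tilde\xi_j$ of $M$, and the moduli $\tilde\alpha_j$ of the coefficients of $f$ in the eigenbasis of $M$. By Weyl's inequality and the Davis–Kahan theorem [21], the errors are $O(\sqrt N\delta'/\gamma)$. Our choice of $\beta$ gives
$$|\tilde\xi_j-\xi_j|\le\eta^2,\qquad|\tilde\alpha_j-\alpha_j|\le\eta^2 .$$
These $2N$ words are sent to all nodes, and $\tilde\Lambda=\operatorname{diag}(\tilde\xi_j)$.

Apply Lemma 6 with $z_j=\tilde\xi_j+i\eta$. Allowing for the rounding of $B$ and $g$, the nodes obtain their entries of a vector $\tilde x^{(j)}$ within $\eta$ of $(A+\Delta-z_j)^{-1}g^0$. We have
$$\eta\operatorname{Im}(A+\Delta-z_j)^{-1}g^0=\sum_l\frac{\eta^2}{(\xi_l-\tilde\xi_j)^2+\eta^2}\,\alpha_lv^{(l)} .$$
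The fraction is within $\eta^2$ of one for $l=j$, and at most $4\eta^2/\gamma^2$ for $l\neq j$. Since $\|g^0\|\le\sqrt N$,
$$\|\eta\operatorname{Im}\tilde x^{(j)}-\tilde\alpha_jv^{(j)}\|\le6\sqrt N\,\eta^2/\gamma^2 .$$

Take $\eta\operatorname{Im}\tilde x^{(j)}/\tilde\alpha_j$ as column $j$ of $\tilde U$. As $\tilde\alpha_j\ge\theta/2$,
$$\|\tilde U-U\|\le\frac{12N\eta^2}{\gamma^2\theta}\le\varepsilon .$$
The number of rounds is $\tilde O(N\beta)=\tilde O(N\log(1/\varepsilon))$. The local work consists of Räcke's construction, linear programs for the flows, and dense linear algebra on $O(\beta)$-bit numbers. ∎

The steps are collected in Algorithm 1.

> **Algorithm 1: Decentralized spectral decomposition**
>
> 1. Build the tree $\mathcal T$ and the routing tables (Lemma 2).
> 2. Each node perturbs its diagonal entry and draws its entry of $g$.
> 3. From the leaves upward, glue and compress the models at each bottleneck (Lemma 4).
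> 4. The leader of $V$ diagonalizes its tridiagonal model and announces all $\tilde\xi_j$ and $\tilde\alpha_j$.
> 5. From the root downward, compute the traces for $z_j=\tilde\xi_j+i\eta$ (Lemma 6).
> 6. Node $u$ outputs $\tilde\xi_j$ and $\eta\operatorname{Im}\tilde x^{(j)}_u/\tilde\alpha_j$ for $j=1,\dots,N$.

## III. Applications

### A. Spectral clustering

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$, and let $\psi^{(j)}$ be corresponding orthonormal eigenvectors of $I-D^{-1/2}WD^{-1/2}$. The eigenvectors of $L$ are $D^{-1/2}\psi^{(j)}$, and they have the same signs.

**Corollary 1.** *Let $0<\gamma_0,\tau<1$. After $\tilde O\bigl(N\log\frac2{\gamma_0\tau}\bigr)$ rounds, the following hold with high probability for all $j$ and $k$.*

1. *If $\lambda_j$ is at distance at least $\gamma_0$ from the other eigenvalues, then every node $u$ with $|\psi_u^{(j)}|\ge\tau$ obtains the sign of $\psi_u^{(j)}$, up to one sign common to all nodes.*
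2. *If $\lambda_{k+1}-\lambda_k\ge\gamma_0$, then the first $k$ columns of $\tilde U$ are within $\tau$ of $[\psi^{(1)},\dots,\psi^{(k)}]\,O$ for some orthogonal matrix $O$.*

*Proof.* Apply Theorem 1 with $A=-D^{-1/2}WD^{-1/2}$ and $\varepsilon=\gamma_0\tau/10$. By the Davis–Kahan theorem, the error in either case is at most $\sqrt2\,\varepsilon/(\gamma_0-\varepsilon)+\varepsilon<\tau$. ∎

The first statement recovers the sign based cluster assignments of [2], [3]. The second recovers the embedding used by $k$-means, whose distances do not depend on $O$. The gap enters only through its logarithm.

### B. Directed graphs and linear systems

Here the matrix need not be symmetric, although links still carry messages in both directions.

**Corollary 2.** *Let $Z$ be any real matrix supported on $\mathcal G$, with $\|Z\|\le1$. With high probability, all nodes can learn its singular values to within $\varepsilon$ in $\tilde O(N\log(1/\varepsilon))$ rounds. If $\|Z^{-1}\|\le\kappa$ and $\|r\|\le1$, they can solve $Zx=r$ with error $\varepsilon$ in $\tilde O(N\log(\kappa/\varepsilon))$ rounds.*

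*Proof.* Let each node simulate two adjacent copies of itself, and let each edge simulate the four edges between the copies. The matrix
$$A=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$$
is supported on this graph. Its eigenvalues are the singular values of $Z$ and their negatives, and $A^{-1}(r,0)=(0,x)$. An $\varepsilon'$-decomposition with $\varepsilon'\le1/(4\kappa)$ gives $\|\tilde U\tilde\Lambda^{-1}\tilde U^T-A^{-1}\|=O(\kappa^2\varepsilon')$. The product $\tilde U^T(r,0)$ consists of $2N$ sums, which are pipelined along a spanning tree. The rest of the computation is local. ∎

For example, PageRank with teleportation probability $\alpha$ is such a system with $\kappa=O(N/\alpha)$. It can therefore be computed on any directed graph in $\tilde O(N)$ rounds, even when $\alpha$ and $\varepsilon$ are polynomially small.

## IV. Comparison with DMD based wave equation clustering

The methods of [2], [3] observe the wave
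$$\mathbf u(t)=2\mathbf u(t-1)-\mathbf u(t-2)-c_0^2L\mathbf u(t-1),\qquad\mathbf u(-1)=\mathbf u(0)\in[0,1]^N,$$
with speed $0<c_0<\sqrt2$. We first show that no local analysis of snapshots with polylogarithmic precision can give Corollary 1.

**Proposition 1.** *Fix $a\ge1$, and let $N=2n$ be a large multiple of four. There are two weightings of the line graph on $N$ nodes, differing only on the edge $(N-2,N-1)$, with the following properties.*

1. *In both, the weights lie in $[N^{-O(a)},1]$, and $\lambda_2$, $\lambda_3-\lambda_2$ and all $|\psi_u^{(2)}|$ are at least $N^{-O(a)}$.*
2. *The signs of $\psi^{(2)}$ separate nodes $n$ and $n+1$ in the first graph but not in the second.*
3. *For every $\mathbf u(0)$ and all $t\le N^a$, the two waves differ by at most $N^{-N/5}$ at these nodes and their neighbors.*

*Proof.* Group the nodes into pairs $\{2i-1,2i\}$, joined with weight one. Join pair $i$ to pair $i+1$ with weight $\nu w_i$, where $\nu=N^{-2a-5}$. In the first graph all $w_i=1$. In the second, $w_{n-1}$ is changed to $N^{-4}$.

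At $\nu=0$ the symmetric Laplacian has spectrum $\{0,2\}$, and its kernel consists of the vectors that are constant on pairs. By first order perturbation theory [22], an orthogonal matrix $I+O(\nu)$ makes it block diagonal, with lower block $\frac\nu2K+O(\nu^2)$. Here $K$ is the combinatorial Laplacian of the $n$-node line with weights $w_i$, and the implied constants are absolute.

In the first graph, the second eigenvector of $K$ has entries $\sqrt{2/n}\cos(\pi(i-\frac12)/n)$. In the second, $K$ is within $O(N^{-4})$ of the Laplacian of a line and an isolated node, whose third eigenvalue is $\Omega(N^{-2})$. Its second eigenvector is therefore within $O(N^{-2})$ of the normalization of $e_n-\mathbf 1/n$, and its second eigenvalue is $\Theta(N^{-4})$.

In both cases, the entries have modulus $\Omega(N^{-3/2})$, and the second eigenvalue of $K$ is $\Omega(N^{-4})$ away from the others. The remainder terms move the eigenvector by $O(\nu N^4)=O(N^{-3})$. This proves the first two statements.

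For the third, write the matrix that advances $(\mathbf u(t),\mathbf u(t-1))$ as $T_0+T_1$, where $T_0$ is its value at $\nu=0$. The matrix $T_0$ does not couple different pairs, and $\|T_0^t\|_\infty\le C(t+1)$ for a constant $C$. The matrix $T_1$ couples only equal or adjacent pairs, and $\|T_1\|_\infty\le C\nu$. In the expansion of $(T_0+T_1)^t$, the terms with $l$ factors $T_1$ have total norm at most
$$\binom tl\bigl(C(t+1)\bigr)^{l+1}(C\nu)^l\le C(t+1)N^{-l}.$$
The two matrices $T_1$ differ only in rows belonging to the last two pairs. At nodes $n-1,\dots,n+2$, all terms with $l\le n/2-2$ therefore agree. The remaining terms sum to $O(N^{a+1-N/4})$, which is less than $N^{-N/5}$ for large $N$. ∎

A rule that is correct on both graphs must thus resolve $\Omega(N\log N)$ bits of the snapshots, whether it uses the FFT, DMD or any other method. It also needs $\Omega(N)$ steps, because the altered edge is at distance $N/2-3$ from the two nodes. If snapshots are sent in fixed-point form, this amounts to $\Omega(N^2)$ rounds.

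The distance argument applies to every algorithm, so the linear dependence on $N$ in Corollary 1 is necessary. Theorem 1 is optimal in both $N$ and $\varepsilon$, even when distances are small.

**Proposition 2.** *Let $N$ be large and even, and let $\varepsilon\le N^{-2}$. Any algorithm that computes an $\varepsilon$-decomposition of $-D^{-1/2}WD^{-1/2}$ with probability at least $\frac23$ needs $\Omega(N\log(1/\varepsilon)/\log N)$ rounds on some graph with diameter two and weights in $[1,2]$.*

*Proof.* Let $N=2n+2$. Join a hub, with unit weights, to a node $o$ and to nodes $u_i,v_i$ for $1\le i\le n$. Join $u_i$ to $v_i$ with weight $t_i\in[1,2]$. Then $e_{u_i}-e_{v_i}$ is an eigenvector of $L$ with eigenvalue $1+t_i/(1+t_i)$, which ranges over $[\frac32,\frac53]$.

Choose these $n$ eigenvalues as a uniformly random $n$-element subset of a grid with spacing $5\varepsilon$ and $m\ge1/(30\varepsilon)$ points. Node $o$ must learn each of them to within $2\varepsilon$. A list of $N$ numbers is this close to at most $N$ grid points, so it is correct for at most $2^N$ subsets.

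Fix the random bits so that the algorithm succeeds on at least two thirds of the subsets. The input of $o$ does not depend on the subset, and in $T$ rounds it receives $O(T\log N)$ bits. Hence
$$2^{O(T\log N)}\,2^N\ge\frac23\binom mn\ge\frac23\left(\frac{\varepsilon^{-1/2}}{15}\right)^n,$$
which gives the bound. ∎

**Table I.** Cost of a complete spectral decomposition of the Laplacian.

| Method | Cost |
|---|---|
| Collect the graph | $\tilde O(\lvert E\rvert\log(1/\varepsilon))$ rounds |
| Collect a sparsifier [7], [9] | $\tilde O(N/\varepsilon^2)$ rounds |
| Wave equation and DMD [3] | $4N$ steps, with $\Omega(N\log N)$ bits per snapshot |
| Algorithm 1 | $\tilde O(N\log(1/\varepsilon))$ rounds |
| Any algorithm, $\varepsilon\le N^{-2}$ | $\Omega(N\log(1/\varepsilon)/\log N)$ rounds |

## V. Conclusions

We have determined, up to a polylogarithmic factor, the worst case time that a network with finite bandwidth needs to compute its own spectral decomposition to high accuracy. The linear time that wave equation methods achieve in exact arithmetic can be nearly matched with short messages, on every connected graph and without assumptions on the spectrum. The algorithm transmits orthogonally reduced models of subnetworks in place of snapshots.

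The result is asymptotic. The polylogarithmic factors are large, and we have not optimized them or tested the algorithm numerically. Unlike the wave equation, the algorithm also uses node labels and sends different messages to different neighbors.

Three questions remain open. The first is whether the same bound holds when each node sends one common message to all its neighbors. The second is whether it extends from the singular values of nonsymmetric matrices to their eigenvalues. The third is whether a single eigenvector with a polynomially small gap can be computed in sublinear time on every graph of small diameter.
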